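# Generalized Optimal Transport with Many Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp bounds on causal and structural parameters often rest on restrictions that hold conditionally on a covariate. We determine what a uniformly valid estimator of such a bound can converge to when the covariate takes about $n^a$ values. The model is any compact set of restrictions imposed cell by cell, and outcomes may be continuous. Under mild conditions on cell sizes, the best limit is a step function of $a$. On the step $k=\lfloor a/(a-1)\rfloor$, it is the value of a generalized optimal transport problem for $k$ units from the same cell. One convex program, valid in finite samples, attains every step without knowledge of $a$. The first two steps coincide, so the covariate is worthless once $a>3/2$, although repeated values are abundant for all $a<2$. Unequal cell sizes can make matters much worse. For every $a>1$, lognormal sizes with unit log-variance destroy more than half of the covariate's identifying power, and Pareto sizes with exponent at most three destroy all of it.

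## 1. Introduction

Sharp bounds in economics are often derived from restrictions that hold within the cells of a covariate. Treatment may be as good as random among the employees of one firm, or two surveys may be linked through the respondent's postal code. Finer cells make such restrictions more credible, but they also leave fewer observations per cell. Many cells then appear in the sample once or not at all.

Voronin (2025) writes sharp bounds as values of *generalized optimal transport* (GOT) problems, and judges their estimators asymmetrically. An estimator of an upper bound should be *uniformly valid*: it should not fall below the bound, whatever the distribution of the data. His estimator has this property and is consistent at each fixed distribution. Consistency at a fixed distribution says little when the number of cells is large relative to the sample size $n$. We therefore ask: **if the covariate takes about $n^a$ values, what is the smallest limit that a uniformly valid estimator can have?**

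For $a>1$, a vanishing share of the observations have a cell-mate. The number of $k$-tuples that share a cell is of order $n^{k-a(k-1)}$, which diverges if $k<a/(a-1)$. We show that these rare tuples carry all the usable information. The optimal limit is the value $\beta_k$ of a GOT problem that matches the distributions of tuples up to the largest such $k$. We prove this by a lower bound for all uniformly valid estimators, and a matching estimator that needs only a kernel and a confidence level.

We then characterize the values $\beta_k$. Both $\beta_1$ and $\beta_2$ equal the bound that would apply if the covariate were unobserved. With equal cell sizes and $k\ge3$, $\beta_k$ is the sharp bound in a panel with $k$ observations per cell. With unequal sizes that are independent of cell types, a fraction of the covariate's identifying power is lost. This fraction is at least the Christoffel function of the size distribution at zero, with equality when all cells have the same type. For lognormal and Pareto sizes it does not vanish as $a\downarrow1$.

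The two ends of the range of $a$ have been studied. With a continuous covariate, uniform inference under conditional independence fails (Robins and Ritov, 1997; Shah and Peters, 2020; Aronow et al., 2021; Boeken et al., 2026). For average treatment effects with $M$ cells, Zeng et al. (2024) prove a minimax lower bound of order $M^2/(n\log n)^2$ on the squared error, which rules out uniform consistency when $a>1$. They do not determine what can be learned there. Lee and Barber (2021) find a threshold at $M\approx n^2$ for inference on a regression function, and Canonne et al. (2018) study conditional independence tests with many cells.

The closest work is Lee and Weidner (2021). They construct valid bounds under unconfoundedness by pooling a limited number of observations, which interpolates between Manski's (1990) bounds and point identification. To our knowledge, the optimal limit for $1<a<2$ has not been determined, even in that special case. Our results also complement work on covariate-assisted bounds (Ji et al., 2023; Lin et al., 2026) and on bounds in short panels (Honoré and Tamer, 2006; Chernozhukov et al., 2013).

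Several of our tools are borrowed. Poissonization with moment matching comes from Raskhodnikova et al. (2009), Valiant (2011) and Wu and Yang (2016). The need for triples when the number of cells is unknown appears in the uniformity test of Batu and Canonne (2017). Optimizing over the mixing distributions that fit the data is used by Valiant and Valiant (2017) and Ignatiadis and Wager (2022). The kernel representation of the constraints follows Voronin (2025).

Section 2 gives the setup and defines $\beta_k$. Section 3 shows that it is the optimal limit. Section 4 characterizes it. Proofs are in the appendices.

## 2. Setup and identification

Let $T=(X,V)$ collect the variables of the model. The covariate $X$ takes values in $[0,1]$, and $V$ in a compact subset of $\mathbb R^d$. The researcher observes $n$ i.i.d. copies of $(X,W)$, where $W$ is a continuous function of $V$ with range $\mathcal W$ in a Euclidean space. The parameter is $\mathbb E[b(V)]$, where $b$ is continuous and $|b|\le1$.

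The model requires the law of $V$ given $X$ to lie in a known, nonempty, weakly closed set $\mathcal Q$. Support, moment and independence restrictions on $V$ define such sets. Imposed cell by cell, an independence restriction becomes conditional independence given $X$.

Let $\Theta$ be the weakly compact set of laws of $W$ generated by $\mathcal Q$. The sharp upper bound within a cell is the GOT value
$$\psi(\theta)=\max\{\mathbb E_Q[b(V)]:Q\in\mathcal Q,\ Q_W=\theta\},\qquad\theta\in\Theta,$$
which is upper semicontinuous. Write $\theta_x$ for the law of $W$ given $X=x$. Let $\mathcal P$ be the set of all laws of $(X,W)$ with $\theta_X\in\Theta$ a.s. The sharp upper bound on the parameter is
$$\beta(P)=\mathbb E_P[\psi(\theta_X)].$$
Lower bounds are obtained by replacing $b$ with $-b$.

**Definition.** An estimator $\tilde\beta_n$ is *uniformly valid* if $\sup_{P\in\mathcal P}P[\tilde\beta_n<\beta(P)-\varepsilon]\to0$ for every $\varepsilon>0$.

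This is weaker than validity at a nearly $\sqrt n$ rate, as in Voronin (2025). As there, the law of $X$ is unrestricted.

### 2.1. Examples

**Example 1** (Unconfoundedness). Let $V=(D,Y(1))\in\{0,1\}^2$, $W=(D,DY(1))$ and $b=Y(1)$. Let $\mathcal Q$ consist of the product laws. A law $\theta$ is described by $e=\theta[D=1]$ and $y=\theta[DY(1)=1]\le e$. Then $\psi=y/e$ if $e>0$, and $\psi=1$ if $e=0$.

**Example 2** (Combining datasets). A fair coin $Z$ decides whether $T_1\in[0,1]$ or $T_3\in[0,1]$ is recorded together with $X=T_2$. Thus $V=(Z,T_1,T_3)$ and $W=(Z,ZT_1,(1-Z)T_3)$. If $\mathcal Q$ only makes $Z$ fair and independent of $(T_1,T_3)$, we obtain GOT with overlapping marginals. If it also makes $T_1$ and $T_3$ independent, we impose $T_1\perp T_3\mid T_2$.

### 2.2. Cell sizes and types

Let $p(x)=P[X=x]$. We describe a cell by its *size* $r=M_np(x)$ and its *type* $\theta_x$, where the scale $M_n\to\infty$ plays the role of the number of cells.

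**Definition.** Let $\sigma$ be a probability measure on $(0,\infty)\times\Theta$. A sequence $(P_n)\subset\mathcal P$ has *profile* $\sigma$ at scale $M_n$ if the law $\sigma_n$ of $(M_np(X),\theta_X)$ converges weakly to $\sigma$, and $\int r^j\,d\sigma_n\to\int r^j\,d\sigma\in(0,\infty]$ for every $j\in\mathbb N$.

Denote the marginals of $\sigma$ by $\rho$ (size) and $\pi$ (type). They refer to the cell of a randomly drawn unit, so $M_n$ equally likely cells give $\rho=\delta_1$. The sharp bound at the profile is $\beta_*(\sigma)=\int\psi\,d\pi$.

**Assumption 1.** i) All moments of $\rho$ are finite; ii) $c\,\rho\otimes\pi\le\sigma\le c^{-1}\rho\otimes\pi$ for some $c>0$.

Part ii) limits the dependence between size and type, and is automatic for equal cells. Assumption 1 is never imposed on the class $\mathcal P$ over which validity is required.

### 2.3. Bounds from $k$ units per cell

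For a measure $\sigma$ on $[0,\infty)\times\Theta$, define a measure on $\mathcal W^j$ by
$$\mu_j(\sigma)=\int r^{j-1}\,\theta^{\otimes j}\,d\sigma(r,\theta),\qquad 0^0=1.$$
Then $M_n^{1-j}\mu_j(\sigma_n)$ is the joint law of the outcomes of $j$ units, restricted to the event that they share a cell. Consider
$$(\mathrm{GOT}_k):\qquad\beta_k(\sigma)=\sup_{\sigma'}\int\psi\,d\sigma'\quad\text{s.t.: }\ \mu_j(\sigma'-\sigma)=0,\quad j=1,\dots,k.$$
The supremum is over probability measures $\sigma'$ on $[0,\infty)\times\Theta$ for which $r^k$ is integrable with respect to the signed measure $\sigma'-\sigma$. Mass at $r=0$ represents cells too small to be sampled twice. Clearly $\beta_1\ge\beta_2\ge\dots\ge\beta_*$.

We compare $\beta_k$ with the sharp bound in a panel with $k$ observations in every cell,
$$B_k(\pi)=\max\Big\{\int\psi\,d\pi':\ \int\theta^{\otimes k}d\pi'=\int\theta^{\otimes k}d\pi\Big\},$$
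where $\pi'$ ranges over probability measures on $\Theta$. In particular, $B_1(\pi)$ is the sharp bound when $X$ is not observed. We call $B_1(\pi)-\beta_*(\sigma)$ the *identifying power* of the covariate.

## 3. Estimation

### 3.1. A lower bound for all valid estimators

**Theorem 3.1.** *Let $\sigma$ be any probability measure on $(0,\infty)\times\Theta$, and suppose $n^{k+1}/M_n^k\to0$. For every uniformly valid $\tilde\beta_n$, there is a sequence $(P_n)$ with profile $\sigma$ at scale $M_n$ such that $\beta(P_n)\to\beta_*(\sigma)$ and*
$$P_n[\tilde\beta_n<\beta_k(\sigma)-\varepsilon]\to0\quad\text{for every }\varepsilon>0.$$

**Remark 3.1.** The sequence is not exceptional. The proof draws cells independently according to $\sigma$, gives them random labels, and shows that the conclusion holds in probability over this draw.

### 3.2. The estimator

Let $|G|$ denote the total mass of a nonnegative measure. For a signed measure $G$ on $\mathcal W^j$, let
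$$\|G\|^2=\iint e^{-|u-v|^2}\,dG(u)\,dG(v).$$
This is a Hilbert norm, because the Gaussian kernel separates finite signed measures. Since $\mathcal W$ is bounded, there is $\kappa>0$ such that
$$\kappa^j|G|\le\|G\|\le|G|\quad\text{for }G\ge0.\tag{1}$$

Let $N_x$ be the number of observations with $X_i=x$. If $N_x\ge j$, let $U_{j,x}$ be the empirical law of $(W_{i_1},\dots,W_{i_j})$ over ordered tuples of distinct observations in that cell. For a probability measure $\xi$ on $[0,1]\times\Theta$, define
$$\hat G_j=\frac1n\sum_{x:N_x\ge j}N_xU_{j,x},\qquad G_j(\xi)=\int h_j(p)\,\theta^{\otimes j}\,d\xi(p,\theta),$$
where $h_j(p)=\Pr[\mathrm{Bin}(n-1,p)\ge j-1]$. Let $\xi_P$ be the law of $(p(X),\theta_X)$.

**Lemma 3.1.** *For every $P\in\mathcal P$ and $j\le n$, we have $\mathbb E_P\hat G_j=G_j(\xi_P)$ and*
$$\mathbb E_P\|\hat G_j-G_j(\xi_P)\|^2\le4j^2|G_j(\xi_P)|/n.$$

The variance bound scales with the mean, which allows very rare tuples to be used. For $\alpha_n\in(0,1)$, set
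$$\hat\beta_n=\max_\xi\int\psi\,d\xi\quad\text{s.t.: }\ \|\hat G_j-G_j(\xi)\|^2\le\frac{4j^3(j+1)}{\alpha_nn}\,|G_j(\xi)|,\quad j=1,\dots,n,\tag{2}$$
with $\hat\beta_n=-1$ if the program is infeasible. The objective is linear in $\xi$, and the feasible set is convex and weakly compact. The value is upper semicontinuous in $(\hat G_j)_j$, and hence measurable.

**Theorem 3.2.** *For all $n$ and $P\in\mathcal P$, we have $P[\hat\beta_n\ge\beta(P)]\ge1-\alpha_n$. Suppose further that $\alpha_nn\to\infty$ and that $(P_n)$ has profile $\sigma$ at scale $M_n$. Then, under $P_n$:*

*i) $\hat\beta_n\le B_1(\pi)+o_p(1)$;*

*ii) if Assumption 1 holds and $\alpha_nn^k/M_n^{k-1}\to\infty$, then $\hat\beta_n\le\beta_k(\sigma)+o_p(1)$;*

*iii) if $M_n=O(n)$, then $\hat\beta_n\le\beta_*(\sigma)+o_p(1)$.*

### 3.3. The optimal limit

Fix $\sigma$ and $M_n$. Call $L$ the *optimal limit* if two conditions hold. First, some uniformly valid estimator is at most $L+o_p(1)$ along every sequence with this profile. Second, every uniformly valid estimator is at least $L-o_p(1)$ along some such sequence.

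**Corollary 1.** *Suppose Assumption 1 holds and $M_n=n^{a+o(1)}$, where $a>1$ and $a\notin\{3/2,4/3,5/4,\dots\}$. Then the optimal limit is*
$$\beta_k(\sigma),\qquad k=\Big\lfloor\frac a{a-1}\Big\rfloor.$$
*If $M_n=O(n)$, it is $\beta_*(\sigma)$, for any $\sigma$. In all these cases it is attained by (2) with $\alpha_n=1/\log n$.*

**Remark 3.2.** At an excluded exponent $a=k/(k-1)$, the theorems give only the lower bound $\beta_k$ and the upper bound $\beta_{k-1}$. We do not study these transitions, the rate of convergence to a step, or the computation of (2).

**Remark 3.3.** Suppose $X$ is known to take at most $AM_n$ values, where $A>\int r^{-1}d\sigma$. Restrict $\mathcal P$ accordingly, add $\int p^{-1}d\xi\le AM_n$ to (2), and add $\int r^{-1}d\sigma'\le A$ to $(\mathrm{GOT}_k)$. Theorems 3.1 and 3.2.ii remain true (Appendix B.4). The formulas of Section 4 concern the unrestricted class, in which a competing distribution may have many more cells than the true one.

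## 4. Characterization of $\beta_k(\sigma)$

**Proposition 4.1.** *Under Assumption 1:*

*i) $\beta_1(\sigma)=\beta_2(\sigma)=B_1(\pi)$;*

*ii) if $\rho=\delta_1$, then $\beta_k(\sigma)=B_k(\pi)$ for $k\ge3$;*

*iii) if $\int e^{tr}d\rho<\infty$ for some $t>0$, then $\beta_k(\sigma)\downarrow\beta_*(\sigma)$.*

**Remark 4.1.** For $3/2<a<2$, the sample contains about $n^{2-a}$ pairs of cell-mates, yet by part i) they are useless. The same pairs could have come from a small subpopulation living in larger cells, with everyone else in cells that never repeat. Only triples can rule this out.

**Example 1** (cont'd). Suppose that cells are equally likely, that $e$ is uniform on $[0,1]$ across cells, and that $y=\bar ye$. Then $\beta_*=\bar y$, and Appendix C.3 shows that
$$B_k(\pi)=\bar y+\frac{1-\bar y}{\lfloor(k+2)^2/4\rfloor}.$$
The optimal limit thus exceeds $\bar y$ by the following multiples of $1-\bar y$. The first entry is Manski's bound. The value $1/4$, which a two-period panel would deliver, is skipped.

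| $a$ | $>\frac32$ | $(\frac43,\frac32)$ | $(\frac54,\frac43)$ | $(\frac65,\frac54)$ | $(\frac76,\frac65)$ | $<1$ |
|---|---|---|---|---|---|---|
| excess | $1/2$ | $1/6$ | $1/9$ | $1/12$ | $1/16$ | $0$ |

### 4.1. Special case: sizes independent of types

The Christoffel function of $\rho$ at zero is
$$w_m(\rho)=\inf\Big\{\int q^2\,d\rho:\ q\text{ a polynomial of degree at most }m,\ q(0)=1\Big\}\in[0,1].$$

**Theorem 4.1.** *Let $\sigma=\rho\otimes\pi$, with no moment conditions on $\rho$, and let $m=\lfloor(k-1)/2\rfloor$. Then*
$$\beta_k(\sigma)\ge\beta_*(\sigma)+w_m(\rho)\,\big(B_1(\pi)-\beta_*(\sigma)\big),$$
*with equality if $\pi$ is a point mass.*

The weight $w_m(\rho)$ does not depend on the model or the cost. It measures the share of the population that could be moved into non-repeating cells without changing the moments of $\rho$ up to order $k-1$.

**Example 2** (cont'd). Impose $T_1\perp T_3\mid T_2$ and let $b=T_1T_3$. Suppose that $T_1$ and $T_3$ are uniform in every cell, so that $\beta_*=1/4$. Cauchy–Schwarz gives $B_1\le1/3$, and cells in which $T_1=T_3$ is constant attain this value. Hence $\beta_k=1/4+w_m(\rho)/12$. With equal cells, the optimal limit jumps from $1/4$ to $1/3$ at $a=3/2$.

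**Corollary 2.** *Let $\sigma=\rho\otimes\pi$ and $M_n=n^{a+o(1)}$, for any $a>1$.*

*i) Suppose $\rho$ is lognormal with log-variance $v$. Then every uniformly valid estimator is at least*
$$\beta_*(\sigma)+\big(B_1(\pi)-\beta_*(\sigma)\big)\prod_{i=1}^\infty(1-e^{-vi})-o_p(1)$$
*along some sequence with this profile. The product exceeds $1/2$ when $v\ge1$.*

*ii) Suppose $\int r^2d\rho=\infty$. Then the optimal limit is $B_1(\pi)$.*

**Remark 4.2.** The law $\rho$ is the size-biased version of the distribution of sizes across cells. Part i) therefore covers lognormal cell sizes, and part ii) covers Pareto cell sizes with exponent in $(1,3]$. Both are standard descriptions of cities and firms (Eeckhout, 2004; Gabaix, 2009). By Corollary 1, the sharp bound is attainable in both cases when $M_n=O(n)$. A covariate with positive identifying power thus loses a fixed share of it as soon as $a$ exceeds one. In part i), this reflects the fact that the lognormal law is not determined by its moments.

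# Appendices

## A. Identification

### A.1. Determinacy

**Lemma A.1.** *Let $\sigma,\sigma'$ be finite measures on $[0,\infty)\times\Theta$ with $\mu_j(\sigma)=\mu_j(\sigma')$ for all $j$. If $\int e^{tr}d\sigma<\infty$ for some $t>0$, then $\sigma=\sigma'$ on $\{r>0\}$.*

*Proof.* Let $f_1=1,f_2,\dots$ be dense in $C(\mathcal W)$, and put $u_i=r\int f_i\,d\theta$. The continuous map $(r,\theta)\mapsto(u_i)_i$ is injective on $\{r>0\}$. A mixed moment of degree $l$ of the $u_i$ under the measure $r\sigma$ is an integral against $\mu_{l+2}(\sigma)$, so it is the same under $r\sigma'$. Under $r\sigma$, any finite vector of the $u_i$ has a finite moment generating function near zero, and so its law is determined by its moments. Hence $r\sigma=r\sigma'$. ∎

### A.2. Mass escaping to infinity

**Lemma A.2.** *Let Assumption 1 hold and $k\ge2$. Suppose that a probability measure $\sigma'$ on $[0,\infty)\times\Theta$ and a finite measure $\nu\ge0$ on $\Theta$ satisfy*
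$$\mu_j(\sigma')=\mu_j(\sigma)\ \ (j<k),\qquad\mu_k(\sigma')+\int\theta^{\otimes k}d\nu=\mu_k(\sigma).\tag{3}$$
*Then $\int\psi\,d\sigma'\le\beta_k(\sigma)$.*

*Proof.* Suppose first that $\rho$ is supported on $s\le(k-1)/2$ points $r_i$. The polynomial $q=r^{k-1-2s}\prod_i(r-r_i)^2$ is monic of degree $k-1$ and nonnegative on $[0,\infty)$. Taking total masses in (3) gives $\int q\,d\sigma'+|\nu|=\int q\,d\rho=0$. So $\nu=0$ and $r$ is bounded under $\sigma'$, which is therefore feasible in $(\mathrm{GOT}_k)$.

Now suppose that $\rho$ has more than $(k-1)/2$ support points. Let $\mathsf L$ be Lebesgue measure on $[1,2]$. Let $\tau$ be the type marginal of $r^{k-1}\sigma$, and let $\tau'$ be $\nu$ plus the type marginal of $r^{k-1}\sigma'$. By (3) and marginalization,
$$\int\theta^{\otimes j}d\tau=\int\theta^{\otimes j}d\tau',\qquad j\le k.\tag{4}$$

**Step 1.** We find a feasible measure that dominates a positive multiple of $\mathsf L\otimes\tau'$. Consider the convex cone of moment vectors, of orders $0,\dots,k-1$, of measures with compact support in $(0,\infty)$. The moment vector of $\rho$ lies in its closure.

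If this vector were not interior, a supporting hyperplane would give a nonzero polynomial $q\ge0$ on $(0,\infty)$, of degree below $k$, with $\int q\,d\rho=0$. Each support point of $\rho$ in $(0,\infty)$ would be a double root of $q$, which is impossible. Hence $\rho$ has the same moments of these orders as some measure $\rho_1\ge\delta\mathsf L$, with $\delta>0$ and compact support in $(0,\infty)$.

By Assumption 1, $\tau\le C\pi$ for some $C$. For $\eta=c\delta/C$, define
$$\sigma^\circ=\sigma+c(\rho_1-\rho)\otimes\pi+\eta\,\mathsf L\otimes(\tau'-\tau).$$
Since $\sigma\ge c\rho\otimes\pi$, we have $\sigma^\circ\ge\eta\,\mathsf L\otimes\tau'$. By (4), $\mu_j(\sigma^\circ)=\mu_j(\sigma)$ for $j\le k$. In particular, $\sigma^\circ$ is a probability measure.

**Step 2.** For $R\ge1$, let $\tau_R\le\tau'$ be $\nu$ plus the type marginal of $\mathbb 1\{r>R\}r^{k-1}\sigma'$. Put
$$\sigma_R=\mathbb 1\{r\le R\}\,\sigma'+R^{1-k}\,\delta_R\otimes\tau_R.$$
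Then $\mu_k(\sigma_R)=\mu_k(\sigma)$. For $j<k$, the type marginal of $\mathbb 1\{r>R\}r^{j-1}\sigma'$ is at most $R^{j-k}\tau_R$. It follows that
$$\mu_j(\sigma)-\mu_j(\sigma_R)=\int\theta^{\otimes j}f_j\,d\tau'\quad\text{for some }f_j\text{ with }|f_j|\le1/R.$$
Choose polynomials $q_j$ with $\int r^{i-1}q_j\,d\mathsf L=\mathbb 1\{i=j\}$ for $i\le k$. The signed measure
$$\sigma_R^+=\sigma_R+\sum_{j<k}(q_j\mathsf L)\otimes(f_j\tau')$$
has the same $\mu_1,\dots,\mu_k$ as $\sigma$. It is bounded below by $-O(1/R)\,\mathsf L\otimes\tau'$, and it converges to $\sigma'$ in total variation as $R\to\infty$.

**Step 3.** Fix $\epsilon\in(0,1)$. For large $R$, the measure $(1-\epsilon)\sigma_R^++\epsilon\sigma^\circ$ is nonnegative and has finite moments, so it is feasible in $(\mathrm{GOT}_k)$. Let $R\to\infty$ and then $\epsilon\to0$. ∎

## B. Estimation

Throughout, write $M=M_n$ and $\lambda=n/M$.

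### B.1. Proof of Theorem 3.1

**Step 1: random populations.** For a probability measure $\omega$ on $(0,\infty)\times\Theta$, let $\{(x_l,r_l,\theta_l)\}$ be a Poisson process on $[0,1]\times(0,\infty)\times\Theta$ with intensity $M\,dx\otimes r^{-1}\omega$. The sum $S=\sum_lr_l$ has mean $M$. Define $P^\omega\in\mathcal P$ by giving $x_l$ probability $r_l/S$ and type $\theta_l$. On the event $S=0$, whose probability vanishes, choose any element of $\mathcal P$.

The process is a superposition of $\lfloor M\rfloor$ i.i.d. copies with $M=1$ and a remainder. So the law of large numbers gives
$$M^{-1}\sum_lr_lf(r_l,\theta_l)\to\int f\,d\omega\quad\text{in probability}$$
for every Borel $f\ge0$. Thus, in probability, $P^\sigma$ has profile $\sigma$ and $\beta(P^\sigma)\to\beta_*(\sigma)$.

Fix $\sigma'$ feasible in $(\mathrm{GOT}_k)$, and let $\omega_n$ be the law of $(\max\{r,1/n\},\theta)$ under $\sigma'$. Apply the law of large numbers to the cells with $r>1$, and Chebyshev's inequality to the others. This shows that $S/M\to1$ and $\beta(P^{\omega_n})\to\int\psi\,d\sigma'$ in probability.

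**Step 2: Poissonization.** Let $t=2\lambda$, which tends to zero. Let cell $l$ produce a Poisson$(tr_l)$ number of draws from $\theta_l$. For each cell with at least one draw, record its label and its vector of draws. By the marking theorem (Kingman, 1993), the records form a Poisson process with intensity $dx\otimes\Lambda(\omega)$, where the restriction of $\Lambda(\omega)$ to $\mathcal W^j$ is
$$\Lambda_j(\omega)=\frac{Mt^j}{j!}\int e^{-tr}r^{j-1}\theta^{\otimes j}\,d\omega,\qquad j\ge1.$$
Given the cells, the total number of draws is Poisson$(tS)$. It exceeds $n$ with probability tending to one, for both $\omega=\sigma$ and $\omega=\omega_n$. Given the cells and this number, the draws in random order are i.i.d. from $P^\omega$.

Up to $o(1)$ in total variation, an $n$-sample from $P^\omega$ can therefore be generated from the records, by a rule that does not depend on $\omega$.

**Step 3: comparison of intensities.** The formula for $\Lambda$ is linear in $\omega$ and also makes sense at $r=0$. Let $I=\int r^k\,|d(\sigma'-\sigma)|<\infty$.

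For $j\le k$, expand $e^{-tr}$ to order $k-j$, with remainder at most $(tr)^{k-j+1}$. The term of order $i$ is a multiple of a marginal of $\mu_{i+j}(\sigma'-\sigma)$, and so it vanishes. Hence $\|\Lambda_j(\sigma'-\sigma)\|_{TV}\le Mt^{k+1}I/j!$.

The terms with $j>k$ contribute at most $Mt^{k+1}I$ in total, because $\Pr[\mathrm{Poisson}(tr)>k]\le(tr)^{k+1}$. Therefore
$$\|\Lambda(\sigma')-\Lambda(\sigma)\|_{TV}\le3Mt^{k+1}I=O(n^{k+1}/M^k)\to0.$$

Next, the sequence $\big(e^{-tr}(tr)^{j-1}/j!\big)_{j\ge1}$ is within $2tr$ of $(1,0,0,\dots)$ in $\ell^1$. This gives $\|\Lambda(\omega_n)-\Lambda(\sigma')\|_{TV}\le4Mt^2/n=8t\to0$.

Two Poisson processes can be coupled so that they differ with probability at most the total variation norm of the difference of their intensities. The unconditional laws of the $n$-samples under $P^\sigma$ and $P^{\omega_n}$ are thus at total variation distance $o(1)$.

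**Step 4: conclusion.** Let $z=\int\psi\,d\sigma'-2\varepsilon$. Step 1 and uniform validity give $\mathbb E\,P^{\omega_n}[\tilde\beta_n<z]\to0$. By Step 3, $\mathbb E\,P^\sigma[\tilde\beta_n<z]\to0$.

Since $\sigma'$ was arbitrary, $P^\sigma[\tilde\beta_n<\beta_k(\sigma)-1/i]\to0$ in probability for every $i\in\mathbb N$. Together with Step 1, this is a countable family of convergences in probability. We can therefore choose a realization $P_n$ of $P^\sigma$ for each $n$ along which all of them hold. ∎

### B.2. Proof of Lemma 3.1

Write $n\hat G_j=\sum_i\mathbb 1\{N_{X_i}\ge j\}U_{j,X_i}$. Given all the covariates, $U_{j,X_i}$ has mean $\theta_{X_i}^{\otimes j}$. Given $X_i$, the count $N_{X_i}-1$ is $\mathrm{Bin}(n-1,p(X_i))$. This gives the mean.

Let $H=n\hat G_j$, and let $H_i$ be the same sum computed without observation $i$. Write $N=N_{X_i}$. If $N<j$, then $H=H_i$. If $N=j$, then $\|H-H_i\|\le j$.

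If $N>j$, then $NU_{j,X_i}=(N-j)U^-+jU^+$, where $U^-$ and $U^+$ are the empirical laws of the tuples that exclude and include $i$. In that case $H-H_i=(1-j)U^-+jU^+$. So, in all cases, $\|H-H_i\|\le2j\,\mathbb 1\{N\ge j\}$.

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate in an orthonormal basis. It gives
$$\mathbb E\|H-\mathbb EH\|^2\le\sum_i\mathbb E\|H-H_i\|^2\le4j^2n\,|G_j(\xi_P)|.\qquad∎$$

### B.3. Proof of Theorem 3.2 and Corollary 1

By Lemma 3.1 and Markov's inequality, $\xi_P$ violates the $j$-th constraint of (2) with probability at most $\alpha_n/(j(j+1))$. These probabilities sum to at most $\alpha_n$, and $\int\psi\,d\xi_P=\beta(P)$. This proves validity.

**Step 1: matching the informative tuples.** For the remaining claims, it suffices to show that every subsequence has a further subsequence along which the bound holds for $\limsup\hat\beta_n$ almost surely. We may thus assume that $\lambda\to\lambda_0\in[0,\infty]$.

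Write $G_j=G_j(\xi_{P_n})$, and call $j$ *informative* if $\alpha_nn|G_j|\to\infty$. By Lemma 3.1, we may also assume that $\|\hat G_j-G_j\|=o(|G_j|)$ almost surely for all informative $j$. Fix such a realization. We may assume that (2) is feasible, and we let $\xi_n$ be a maximizer.

Put $G_j'=G_j(\xi_n)$ and $z=|G'_j|/|G_j|$. For informative $j$, the constraint in (2) gives
$$\|G'_j-G_j\|/|G_j|\le o(1)(1+\sqrt z).$$
By (1), $\kappa^jz\le1+o(1)(1+\sqrt z)$, so $z$ is bounded. The signed measures $(G_j'-G_j)/|G_j|$ then have bounded variation and vanishing norm. Since $\mathcal W^j$ is compact and the kernel separates measures,
$$(G'_j-G_j)/|G_j|\to0\quad\text{weakly, for informative }j.\tag{5}$$

Let $\sigma'_n$ be the law of $(Mp,\theta)$ under $\xi_n$. Pass to a subsequence that attains $\limsup\hat\beta_n$ and along which $\sigma_n'\to\sigma'$ weakly on the compact space $[0,\infty]\times\Theta$. Upper semicontinuity gives $\limsup\hat\beta_n\le\int\psi\,d\sigma'$.

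**Step 2: part i).** As $h_1=1$, the index $j=1$ is informative. By (5), $\int\theta\,d\sigma'=\int\theta\,d\pi$, so $\int\psi\,d\sigma'\le B_1(\pi)$.

**Step 3: part iii).** Here $\lambda_0>0$. Suppose first that $\lambda_0=\infty$. Then $|G_j|\to1$, so every $j$ is informative and $\int h_j\,d\xi_n\to1$. Because $h_j\le1$, (5) yields $\int\theta^{\otimes j}d\sigma'=\int\theta^{\otimes j}d\pi$ for all $j$. By the Stone–Weierstrass theorem, the type marginal of $\sigma'$ is $\pi$.

Suppose next that $\lambda_0<\infty$. Then $h_j(r/M)$ converges to
$$H_j(r)=\Pr[\mathrm{Poisson}(\lambda_0r)\ge j-1].$$
The convergence is uniform, because the functions are monotone and $H_j$ is continuous on $[0,\infty]$ with $H_j(\infty)=1$. So every $j$ is informative, and $\int H_j\theta^{\otimes j}d(\sigma'-\sigma)=0$.

Subtracting a marginal of the same identity for $j+1$ gives $\mu_j(e^{-\lambda_0r}\sigma')=\mu_j(e^{-\lambda_0r}\sigma)$ for all $j$, where $\sigma'$ is restricted to $\{r<\infty\}$. By Lemma A.1, $\sigma'=\sigma$ on $\{0<r<\infty\}$. This set has full $\sigma$-measure, so $\sigma'=\sigma$.

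In both cases, $\int\psi\,d\sigma'=\beta_*(\sigma)$.

**Step 4: part ii).** If $\lambda_0>0$, use Step 3 and $\beta_*\le\beta_k$. If $k=1$, use Step 2 and Proposition 4.1.i. So let $\lambda_0=0$ and $k\ge2$. Define
$$g_{n,j}(r)=(j-1)!\,\lambda^{1-j}\,h_j(r/M).$$
We have
$$\binom{n-1}{j-1}p^{j-1}(1-p)^n\le h_j(p)\le\binom{n-1}{j-1}p^{j-1}.$$
Hence $g_{n,j}(r)\le r^{j-1}$, and $g_{n,j}(r)\to r^{j-1}$ locally uniformly. The moments of $r$ under $\sigma_n$ converge to finite limits, so $(j-1)!\lambda^{1-j}G_j\to\mu_j(\sigma)$ weakly. Every $j\le k$ is therefore informative, and (5) gives
$$\int g_{n,j}\,\theta^{\otimes j}\,d\sigma'_n\to\mu_j(\sigma),\qquad j\le k.\tag{6}$$

For $B\sim\mathrm{Bin}(n-1,p)$, the ratio $\Pr[B\ge j-1]/\Pr[B=j-1]$ is a polynomial in $p/(1-p)$ with positive coefficients. It follows that $h_{j+1}/h_j$ is nondecreasing in $p$, and so $g_{n,j+1}/g_{n,j}$ is nondecreasing in $r$. At $r=R$, the latter ratio tends to $R$. By (6), for a constant $C$ independent of $R$,
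$$\limsup_n\int_{r\ge R}g_{n,j}\,d\sigma'_n\le\frac2R\limsup_n\int g_{n,j+1}\,d\sigma'_n\le\frac CR,\qquad j<k.$$
With $j=1$, this shows that $\sigma'$ has no mass at $r=\infty$. It also lets us pass to the limit in (6), so $\mu_j(\sigma')=\mu_j(\sigma)$ for $j<k$.

The type marginals of $g_{n,k}\sigma'_n$ have bounded mass, so along a further subsequence they converge weakly to some $\tau'$. By (6), $\int\theta^{\otimes k}d\tau'=\mu_k(\sigma)$. Testing against nonnegative continuous functions with compact support shows that $\tau'$ dominates the type marginal of $r^{k-1}\sigma'$. Let $\nu$ be the difference. Then (3) holds, and Lemma A.2 gives $\int\psi\,d\sigma'\le\beta_k(\sigma)$. ∎

*Proof of Corollary 1.* With $\alpha_n=1/\log n$, the estimator is uniformly valid. For $k=\lfloor a/(a-1)\rfloor$ we have $k+1-ak<0$, so Theorem 3.1 applies. Unless $a=2$, we also have $k-a(k-1)>0$, so Theorem 3.2.ii applies. If $a=2$, use Theorem 3.2.i and $\beta_2=B_1$.

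If $M_n=O(n)$, the upper bound is Theorem 3.2.iii. The lower bound follows from validity along a sequence with $\beta(P_n)\to\beta_*(\sigma)$, which exists by Step 1 of Appendix B.1. ∎

### B.4. Proof of Remark 3.3

For Theorem 3.1, mix $\sigma'$ with $\sigma$ to make the new constraint strict, at an arbitrarily small cost, and take $\omega_n=\sigma'$. The numbers of cells of $P^\sigma$ and $P^{\sigma'}$ are Poisson, with means below $AM$ by a fixed fraction. Both laws thus lie in the restricted class with probability tending to one.

For Theorem 3.2.ii, note that $\int p^{-1}d\xi_P$ is the number of cells, so validity is preserved. The limit $\sigma'$ in Appendix B.3 satisfies $\int r^{-1}d\sigma'\le A$ by lower semicontinuity. The measures built in Lemma A.2 satisfy this constraint up to an error that vanishes as $R\to\infty$ and then $\epsilon\to0$. Mixing with $\sigma$ removes that error at a vanishing cost. For $k=1$, the measure $\delta_R\otimes\pi'$ is feasible for large $R$, where $\pi'$ attains $B_1(\pi)$. ∎

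## C. Characterization of the steps

### C.1. Proof of Proposition 4.1

i) The constraint for $j=1$ gives $\beta_2\le\beta_1\le B_1(\pi)$. Let $\pi'$ attain $B_1(\pi)$, and let $\sigma^\epsilon$ be the law of $(r/\epsilon,\theta)$ under $\sigma$. The measure
$$(1-\epsilon)\,\delta_0\otimes\pi'+\epsilon\,\sigma^\epsilon$$
has the same $\mu_1$ and $\mu_2$ as $\sigma$. Its value tends to $B_1(\pi)$ as $\epsilon\to0$.

ii) The total masses of $\mu_2$ and $\mu_3$ force $\int r\,d\sigma'=\int r^2d\sigma'=1$, so $r=1$ almost surely. The constraints then reduce to the one defining $B_k(\pi)$.

iii) Take $\sigma'_k$ feasible in $(\mathrm{GOT}_k)$ and within $1/k$ of its value. Each moment of $r$ under $\sigma'_k$ eventually equals that of $\rho$. The sequence is therefore tight, with all powers of $r$ uniformly integrable. Any weak limit point has the same $\mu_j$ as $\sigma$ for all $j$, and equals $\sigma$ by Lemma A.1. Upper semicontinuity gives $\lim_k\beta_k\le\beta_*$. ∎

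### C.2. Proof of Theorem 4.1

**Step 1: bounded sizes.** Suppose $\rho$ has bounded support, so that Assumption 1 holds. If $k\le2$, the inequality is Proposition 4.1.i. If $\rho$ has at most $m$ support points, then $w_m=0$ and it is trivial.

Otherwise, take the $m$-point Gauss rule for the measure $r\rho$. It has nodes $r_i>0$ and weights $g_i>0$, and is exact for polynomials of degree at most $2m-1$ (Davis and Rabinowitz, 1984). Put
$$\rho'=w\,\delta_0+\sum_i(g_i/r_i)\,\delta_{r_i},$$
with $w$ chosen so that the total mass is one. Then $\rho'$ and $\rho$ have the same moments up to order $2m$.

With $q=\prod_i(1-r/r_i)$, we get $w=\int q^2d\rho'=\int q^2d\rho\ge w_m(\rho)$. Moreover, $\int rq^2d\rho'=0\le\int rq^2d\rho$. So the moment of order $2m+1$ of $\rho'$ does not exceed that of $\rho$.

Let $\pi'$ attain $B_1(\pi)$. Since $k-1\in\{2m,2m+1\}$, the measure
$$\sigma'=w\,\delta_0\otimes\pi'+(\rho'-w\delta_0)\otimes\pi$$
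satisfies (3), with $\nu$ a nonnegative multiple of $\pi$. Its value is $\beta_*+w(B_1-\beta_*)$, and Lemma A.2 gives the inequality.

**Step 2: general sizes.** Apply Step 1 to $\sigma$ conditioned on $\{r\le R\}$, and leave the remaining mass unchanged. This gives the inequality with $w_m(\rho)$ replaced by $\min_q\int_{r\le R}q^2d\rho$.

We may assume that $\rho$ has more than $m$ support points. For large $R$, these quadratic forms are positive definite and increasing in $R$, and their minima are at most one. The minimizers are therefore bounded and have a limit point $q$, with $q(0)=1$. By Fatou's lemma, the minima converge to at least $\int q^2d\rho\ge w_m(\rho)$.

**Step 3: equality.** Let $\pi=\delta_{\theta_0}$. The case $k=1$ follows from $\beta_1\le B_1$. For $k\ge2$, take any feasible $\sigma'$. The integral $\int r\|\theta-\theta_0\|^2d(\sigma'-\sigma)$ is a linear functional of $\mu_2(\sigma'-\sigma)$, so it is zero. Thus $\theta=\theta_0$ almost everywhere on $\{r>0\}$ under $\sigma'$.

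Let $w'=\sigma'\{r=0\}$. By the constraint for $j=1$, the types at $r=0$ average to $\theta_0$. Hence $\int\psi\,d\sigma'\le\beta_*+w'(B_1-\beta_*)$. Finally, $w'\le\int q^2d\sigma'=\int q^2d\rho$ for every $q$ in the definition of $w_m$, because $2m\le k-1$. ∎

### C.3. Proof of Corollary 2 and the formula in Example 1

Since $a>1$, Theorem 3.1 applies for all large $k$. By Theorem 4.1, it remains to compute $w_m$.

i) The moments of $\rho$ are $\rho_i=s^ix^{i^2/2}$, with $x=e^v$ and some $s>0$. Minimizing the quadratic form gives
$$w_m=\frac{\det(\rho_{i+j})_{0\le i,j\le m}}{\det(\rho_{i+j})_{1\le i,j\le m}}=\frac{\det(x^{ij})_{0\le i,j\le m}}{\det(x^{ij})_{1\le i,j\le m}}=\prod_{i=1}^m(1-x^{-i}).$$
The second equality uses $\rho_{i+j}=\rho_i\rho_jx^{ij}$, and the third uses Vandermonde's formula. The infinite product increases in $v$, and equals $0.504\ldots$ at $v=1$.

ii) Every nonconstant polynomial has $\int q^2d\rho=\infty$, so $w_m=1$ for all $m$. The matching upper bound is Theorem 3.2.i. ∎

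*Example 1.* We have $\psi\le y+1-e$, with equality when $e\in\{0,1\}$. This gives $B_1=\bar y+(1-\bar y)/2$.

For $k\ge2$, any feasible $\pi'$ has $\int(y-\bar ye)^2d\pi'=0$, so $\psi=\bar y+(1-\bar y)\mathbb 1\{e=0\}$ almost surely. It remains to maximize the mass at zero among laws on $[0,1]$ that share the first $k$ moments of the uniform law.

If $k=2s-2$, the $s$-point Radau rule is such a law, with mass $1/s^2$ at zero. If $k=2s-3$, the $s$-point Lobatto rule is one, with mass $1/(s(s-1))$ at zero (Davis and Rabinowitz, 1984). Both masses equal $1/\lfloor(k+2)^2/4\rfloor$.

To see that they are maximal, take the polynomial of degree $k$ that equals one at zero, has double roots at the interior nodes, and, in the Lobatto case, has a simple root at one. It is nonnegative on $[0,1]$, so its integral bounds the mass at zero of every feasible law. That integral equals the rule's mass at zero. ∎
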